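# Supercubic Convergence of a Two-Step Newton Method for Degenerate Weighted Complementarity Problems over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu and Zhang proved cubic convergence of a two-step smoothing Newton method for the monotone weighted complementarity problem (WCP) on the nonnegative orthant. Their reformulated system must have a nonsingular Lipschitz Jacobian at the limit, which excludes degenerate and nonisolated solutions. We give a method for monotone WCPs over any symmetric cone, with any weight in the cone, that admits such solutions. Its local iteration uses one Jacobian, one factorization, two function values and three back-substitutions. If the underlying smoothing path accumulates at a *regular* solution, the method converges with Q-order at least 3 and R-order at least $2+\sqrt2$. When the problem data have a locally Lipschitz derivative, regularity at such a point follows from the local error bound, and it can also hold when every Hölder error bound fails. For affine monotone problems, solvability alone gives these rates from every starting point, provided the weight has at most one zero eigenvalue in each simple factor of the algebra. This includes all weights on the orthant.

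**Keywords:** weighted complementarity problem; symmetric cone; two-step Newton method; degenerate solution; supercubic convergence

**MSC:** 65K05; 90C33

## 1. Introduction

Let $V$ be a Euclidean Jordan algebra of rank $\nu$ with cone of squares $K$. Given $w\in K$ and a continuously differentiable map $G:V\times V\times R^m\to V\times R^m$, the weighted complementarity problem (WCP) asks for $z=(x,s,y)$ with

$$x\in K,\quad s\in K,\quad G(x,s,y)=0,\quad x\circ s=w. \tag{1}$$

The basic case is $V=R^n$ with the componentwise product and $K=R^n_+$. Products of second-order cones and semidefinite cones are also included.

Potra [1] introduced the WCP as a model for equilibrium problems such as the Fisher market. Existence results over Jordan algebras are due to Yoshise [2] and to Chi, Gowda and Tao [3]. Smoothing Newton methods were developed by Zhang [4] and by Tang and Zhang [5]. Tang and Zhou [6] obtained quadratic convergence of a Levenberg–Marquardt method under a local error bound.

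Higher orders come from taking a second step in each iteration. Tang, Zhou and Zhang [7] reached order three by reusing Jacobian information, and order four is reported in [8] for a method that solves two Newton equations per iteration. Our starting point is the method of Liu and Zhang [9], which uses one Jacobian and two function values per iteration on $R^n_+$.

Theorem 5 of [9] gives cubic convergence under monotonicity, provided the smoothed Fischer–Burmeister system has a nonsingular Lipschitz Jacobian at the limit $z^*$. Nonsingularity makes $z^*$ isolated. The Lipschitz condition forces strict complementarity, $x^*+s^*>0$. The global result [9, Theorem 4] presupposes in its proof that a limit exists. Some such hypothesis is needed, since $G(x,s)=s+1$ is monotone and gives no solution.

For unweighted problems, degeneracy has been treated by identifying active indices [10,11] and, in semidefinite programming, by correcting small eigenvalues [12]. Superlinear interior-point methods for semidefinite optimization without strict complementarity are studied in [13]. A general weight adds a difficulty: $x$ and $s$ need not share a Jordan frame, even at a solution.

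We present a method with a parameter $p\ge2$, where $p=2$ is the two-step case. Put

$$\lambda_p=\frac{p+2+\sqrt{(p+2)^2-8}}{2},\qquad\text{so that}\quad \lambda_2=2+\sqrt2,\quad \lambda_3\approx4.56 .$$

Under the monotonicity assumption of [9], the method has the following properties.

- It follows a smoothing path whose accumulation points are solutions at which $x+s$ has locally maximal rank. Under a properness condition, this path is bounded whenever (1) is solvable (Theorem 4).
- If one accumulation point is regular (Definition 1), the method converges with Q-order at least $p+1$ and R-order at least $\lambda_p$. Each iteration then uses one Jacobian, one factorization and $p$ values of $G$ (Theorem 6).
- The hypotheses of [9] imply regularity, which requires neither strict complementarity nor isolation. If $G'$ is locally Lipschitz, regularity at these accumulation points follows from the local error bound. It also holds whenever $x^*+s^*$ and $w$ have the same rank (Theorem 2).
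- For affine $G$, solvability suffices if $w$ has at most one zero eigenvalue in each simple factor of $V$ (Corollary 1).

Several ingredients are borrowed. The path neighborhood follows Burke and Xu [14], and the maximal-rank argument extends that of Güler and Ye [15]. Reusing a Jacobian goes back to Shamanskii [16], with a Levenberg–Marquardt version due to Fan [17]. Evaluating the Jacobian at a predicted point is an idea of King [18] and Werner [19]. We claim no priority for our local iteration as a solver of smooth equations. The contribution is a smooth system that represents a degenerate WCP with an arbitrary weight, criteria for its regularity, and a path that reaches the solutions where these criteria apply.

Section 2 introduces the smoothing function and its truncation. Section 3 states the algorithm, and Section 4 proves convergence. Section 5 gives examples, and Section 6 concludes.

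## 2. Preliminaries

We use the trace inner product on $V$, write $e$ for the unit, and write $a\preceq b$ for $b-a\in K$. Define

$$L_ab=a\circ b,\qquad Q_{a,b}=L_aL_b+L_bL_a-L_{a\circ b},\qquad Q_a=Q_{a,a}.$$

For self-adjoint operators, $\preceq$ is the usual order. We need the following standard facts.

- **(J1)** [20] Let $a=\sum a_ic_i$ and $b=\sum b_ic_i$ for a complete system of orthogonal idempotents. On the Peirce space $V_{ij}$, $L_a$ acts as $(a_i+a_j)/2$ and $Q_{a,b}$ acts as $(a_ib_j+a_jb_i)/2$. For an idempotent $c$, the eigenspaces $V(c,1)$ and $V(c,0)$ of $L_c$ are subalgebras that annihilate each other, and multiplication by either preserves $V(c,\frac12)$.
- **(J2)** [20] $Q_aK\subseteq K$, $Q_{Q_ab}=Q_aQ_bQ_a$ and $\exp(2L_a)=Q_{\exp a}$. If $a,b\in K$ and $\langle a,b\rangle=0$, then $a\circ b=0$.
- **(J3)** [21,22] If $0\preceq a\preceq b$, then $\sqrt a\preceq\sqrt b$; if also $a\succ0$, then $b^{-1}\preceq a^{-1}$. The ordered eigenvalues are monotone and Lipschitz functions on $V$.
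- **(J4)** [23] If a real function $f$ is analytic near the eigenvalues of $a=\sum a_ic_i$, then $b\mapsto f(b)$ is analytic near $a$. Its derivative at $a$ acts on $V_{ij}$ as the divided difference $f[a_i,a_j]$.

For $a\in K$, let $c_a$ be the idempotent belonging to the eigenvalue zero, and let $\operatorname{corank}a$ be the number of zero eigenvalues. By (J1), $\ker L_a=V(c_a,1)$.

Put $u(z)=x+s$ and $v(z)=x-s$. We abbreviate these as $u,v$, and similarly write $\bar u,\bar v$ and $u^*,v^*$ for the points $\bar z$ and $z^*$. The smoothing function is

$$P_\varepsilon(v)=\sqrt{v^2+4w+\varepsilon e},\qquad \varepsilon\ge0 .$$

The next lemma collects properties of a familiar kind (cf. [2,3]).

**Lemma 1.**

1. *If $a,b\in K$, then $Q_{a,b}\succeq0$.*
2. *Let $q=P_\varepsilon(v)$, $a=(q+v)/2$ and $b=(q-v)/2$. Then $a,b\in K$, with $a,b\succ0$ if $\varepsilon>0$. Moreover, $a\circ b=w+\varepsilon e/4$ and*
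$$L_q^2-L_v^2=2Q_{a,b}+2L_{a\circ b}\succeq0. \tag{2}$$
3. *$P_\varepsilon$ is nonexpansive for every $\varepsilon\geq 0$.*
4. *$u=P_0(v)$ if and only if $x,s\in K$ and $x\circ s=w$. Any two such pairs satisfy $\langle x-\bar x,s-\bar s\rangle\le0$.*

**Proof of Lemma 1.** For item 1, by continuity we may assume $q=a+b\succ0$. The element $k=Q_{q^{-1/2}}(a-b)$ satisfies $-e\preceq k\preceq e$, so $Q_k\preceq I$. Hence

$$Q_{a-b}=Q_{q^{1/2}}Q_kQ_{q^{1/2}}\preceq Q_q,$$

and $4Q_{a,b}=Q_q-Q_{a-b}\succeq0$.

For item 2, (J3) gives $q\succeq\sqrt{v^2+\varepsilon e}\succeq\pm v$, where the last inequality is strict if $\varepsilon>0$. The two identities follow by expansion.

For $\varepsilon>0$, differentiating $q^2=v^2+4w+\varepsilon e$ gives $P_\varepsilon'(v)=L_q^{-1}L_v$. This operator has norm at most one by (2). Letting $\varepsilon\to0$ completes item 3.

Item 4 follows from items 2 and 3 and the identities $u^2-v^2=4x\circ s$ and $\|u-\bar u\|^2-\|v-\bar v\|^2=4\langle x-\bar x,s-\bar s\rangle$. □

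Thus the solution set $S$ of (1) is the zero set of

$$r(z)=\|(u-P_0(v),\,G(z))\| .$$

The following inequality requires no commutation between the weight and the variables.

**Lemma 2.** *Let $\varepsilon>0$, $q=P_\varepsilon(v)$ and $\bar q=P_0(\bar v)$. Then*

$$\|q-\bar q\|^2\le\|v-\bar v\|^2+\varepsilon\left(\nu-\tfrac12\langle\bar q,q^{-1}\rangle\right). \tag{3}$$

**Proof of Lemma 2.** Define $a,b$ and $\bar a,\bar b$ as in Lemma 1. Then $b=b'+\frac\varepsilon4a^{-1}$, where

$$b'=L_a^{-1}w=\int_0^\infty Q_{\exp(-ta/2)}\,w\,dt\in K .$$

Since $a\circ b'=w$, Lemma 1 gives $\langle a-\bar a,b'-\bar b\rangle\le0$. Using $0\prec a\preceq q$, we obtain

$$4\langle a-\bar a,b-\bar b\rangle\le\varepsilon\langle a-\bar a,a^{-1}\rangle\le\varepsilon\left(\nu-\langle\bar a,q^{-1}\rangle\right).$$

By symmetry, the same bound holds with $\bar b$ in place of $\bar a$ on the right. The left side equals $\|q-\bar q\|^2-\|v-\bar v\|^2$, so averaging the two bounds proves (3). □

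Our first assumption is that of [9]. The second is used only to show that the path is bounded and to compare its limits with distant solutions.

**Assumption 1.** *At every $z$, the derivative $G'_y(z)$ is injective, and $G'(z)h=0$ implies $\langle h_x,h_s\rangle\ge0$, where $h=(h_x,h_s,h_y)$.*

**Assumption 2.** *$\|x+s\|+\|G(z)\|\to\infty$ as $\|z\|\to\infty$.*

The inequality in Assumption 1 is equivalent to $\|v(h)\|\le\|u(h)\|$. It follows that Minty's map $\Psi(z)=(u(z),G(z))$ (cf. [24]) has a nonsingular derivative. In particular, Assumption 1 implies Assumption 2 for affine $G$. Both assumptions also hold for $G(x,s)=s-F(x)$ with $F$ monotone and $C^1$, because $I+F$ is strongly monotone.

**Lemma 3.** *Let Assumption 1 hold and let $z^*\in S$. There are a neighborhood $\Omega$ of $z^*$ and a constant $C$ such that*

$$\|v-\bar v\|\le\|u-\bar u\|+C\|G(z)\| \tag{4}$$

*for all $z\in\Omega$ and $\bar z\in S\cap\Omega$. If Assumption 2 also holds, then for each $\bar z\in S$ and $\beta>0$ there is a $C$ such that (4) holds for all $z$ with $\|G(z)\|\le\beta$.*

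**Proof of Lemma 3.** Choose $\Omega$ so that $\Psi$ maps it diffeomorphically onto a product of two balls, on which $\Psi^{-1}$ has a bounded derivative. Put $N(u,g)=v(\Psi^{-1}(u,g))$. Assumption 1 gives $\|\partial_uN\|\le1$. With $g=G(z)$, we therefore have

$$\|v-\bar v\|\le\|N(u,g)-N(\bar u,g)\|+\|N(\bar u,g)-N(\bar u,0)\|\le\|u-\bar u\|+C\|g\| .$$

Under Assumption 2, $\Psi$ is a proper local diffeomorphism, and hence a global one by Hadamard's theorem. The same estimate applies, since $N(\bar u,\cdot)$ is Lipschitz on bounded sets. □

The smoothing path is defined by the map

$$\Phi_\varepsilon(z)=\big((1+\varepsilon)u-P_\varepsilon(v),\;G(z)\big),\qquad\varepsilon>0 .$$

**Theorem 1.** *Under Assumption 1, $\Phi_\varepsilon'(z)$ is nonsingular for all $z$ and all $\varepsilon>0$.*

**Proof of Theorem 1.** If $\Phi_\varepsilon'(z)h=0$, then $(1+\varepsilon)\|u(h)\|\le\|v(h)\|\le\|u(h)\|$. Hence $\Psi'(z)h=0$, and so $h=0$. □

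We now construct a system that remains smooth at degenerate solutions. Let $\mu_1(v)\le\dots\le\mu_\nu(v)$ be the eigenvalues of $P_0(v)$, and put $\mu_0=0$. Fix $d\in\{0,\dots,\nu\}$.

If $d=\nu$ or $\mu_d(v)<\mu_{d+1}(v)$, let $T_d(v)$ be obtained from $P_0(v)$ by replacing its $d$ smallest eigenvalues with zero. Let $\pi_d(v)$ be the sum of the corresponding primitive idempotents. Locally, $T_d(v)=f(v^2+4w)$, where $f$ is zero near the $d$ smallest eigenvalues and is the square root near the others. By (J4), $T_d$ is analytic on its open domain, and so is $\pi_d$. Put

$$H_d(z)=\big(u-T_d(v),\,G(z)\big),\qquad \rho_d(z)=r(z)+\big(\mu_1(v)^2+\dots+\mu_d(v)^2\big)^{1/2}.$$

The function $\rho_d$ is defined everywhere and is locally Lipschitz. Its zero set is

$$S_d=\{z\in S:\operatorname{corank}(x+s)\ge d\},$$

and $\|H_d\|\le\rho_d$ wherever $H_d$ is defined.

**Definition 1.** *Let $z^*\in S$ and $d=\operatorname{corank}u^*$.*

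1. *$z^*$ is **maximal** if $\operatorname{corank}u=d$ at all solutions near $z^*$.*
2. *$z^*$ is **regular** if $G'$ is Lipschitz near $z^*$ and, for some $\kappa$,*
$$\operatorname{dist}(z,S_d)\le\kappa\|H_d(z)\|\quad\text{for all } z \text{ near } z^*. \tag{5}$$
3. *The **local error bound** holds at $z^*$ if $\operatorname{dist}(z,S)=O(r(z))$ near $z^*$.*

To verify regularity, we describe the space $\mathcal K(z^*)=\ker H_d'(z^*)$.

**Lemma 4.** *Let $z^*\in S$ and $d=\operatorname{corank}u^*$. Then $h\in\mathcal K(z^*)$ if and only if*

$$G'(z^*)h=0,\qquad s^*\circ h_x+x^*\circ h_s=0,\qquad h_x+h_s\perp\ker L_{u^*}. \tag{6}$$

*Under Assumption 1, each such $h$ satisfies $h_x=x^*\circ\zeta$ and $h_s=s^*\circ\zeta$ for some $\zeta$ with*

$$\zeta\perp\ker L_{u^*},\qquad w\circ\zeta=0,\qquad Q_{x^*,s^*}\zeta=0. \tag{7}$$

**Proof of Lemma 4.** Let $\mu_i=\mu_i(v^*)$. The divided difference $f[\mu_i^2,\mu_j^2]$ equals $1/(\mu_i+\mu_j)$ if $\mu_i+\mu_j>0$, and equals zero otherwise. Hence

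$$T_d'(v^*)=L_{u^*}^+L_{v^*},$$

where $+$ denotes the pseudoinverse. By (2), the range of $L_{v^*}$ lies in that of $L_{u^*}$. Write $\xi=u(h)$ and $\eta=v(h)$. The equation $\xi=T_d'(v^*)\eta$ is then equivalent to $L_{u^*}\xi=L_{v^*}\eta$ together with $\xi\perp\ker L_{u^*}$. This gives (6).

Put $\zeta=L_{u^*}^+\xi$. Then $\xi=L_{u^*}\zeta$ and $\langle L_{v^*}\zeta,\eta\rangle=\langle\zeta,L_{u^*}\xi\rangle=\|\xi\|^2$. Consequently,

$$\|\eta-L_{v^*}\zeta\|^2+\big(\|\xi\|^2-\|\eta\|^2\big)+\big\langle\zeta,(L_{u^*}^2-L_{v^*}^2)\zeta\big\rangle=0 .$$

All three terms are nonnegative, so they vanish. The first gives $\eta=v^*\circ\zeta$, and hence the formulas for $h_x$ and $h_s$. The third gives (7), by (2) and the positive semidefiniteness of $L_w$ and $Q_{x^*,s^*}$. □

By (2), $\ker L_{u^*}\subseteq\ker L_w$. In each simple factor of $V$, therefore, the corank of $u^*$ is at most that of $w$, and the two kernels coincide when the coranks agree.

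**Theorem 2.** *Let Assumption 1 hold, let $z^*\in S$, and let $G'$ be Lipschitz near $z^*$. Each of the following conditions implies that $z^*$ is regular.*

1. *$\operatorname{corank}u^*=\operatorname{corank}w$.*
2. *$z^*$ is maximal and the local error bound holds at $z^*$.*
3. *$G$ is affine and, in each simple factor of $V$, the corank of $u^*$ is either zero or equal to that of $w$.*

**Proof of Theorem 2.** Put $d=\operatorname{corank}u^*$ and $H=H_d$.

*Condition 1.* Here $\ker L_{u^*}=\ker L_w$, so (7) forces $\zeta=0$. Thus $h_x=h_s=0$, and then $h_y=0$. Hence $H'(z^*)$ is nonsingular, which implies (5).

*Condition 2.* Near $z^*$ we have $S=S_d$. Let $z$ be close to $z^*$, let $\bar z$ be a nearest solution, and put

$$\delta=\|z-\bar z\|,\qquad E=P_0(v)-T_d(v).$$

Then $0\preceq E\preceq\mu_d(v)\pi_d(v)$ and $\mu_d(v)=O(\delta)$. Since $\bar u\circ\pi_d(\bar v)=0$ and $\pi_d(v)$ is idempotent,

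$$\langle\bar u,\pi_d(v)\rangle=\big\langle\bar u,(\pi_d(v)-\pi_d(\bar v))^2\big\rangle=O(\delta^2).$$

Therefore $\langle\bar u,E\rangle=O(\delta^3)$. We also have $\langle T_d(v),E\rangle=0$. Lemmas 1 and 3 now give

$$\begin{aligned}
\|T_d(v)-\bar u\|^2+\|E\|^2-2\langle\bar u,E\rangle&=\|P_0(v)-P_0(\bar v)\|^2\le\|v-\bar v\|^2\\
&\le\big(\|T_d(v)-\bar u\|+(C+1)\|H(z)\|\big)^2 .
\end{aligned}$$

Both $\|T_d(v)-\bar u\|$ and $\|H(z)\|$ are $O(\delta)$, so $\|E\|^2=O(\delta\|H(z)\|+\delta^3)$. The error bound and the inequality $r(z)\le\|H(z)\|+\|E\|$ yield

$$\delta^2=O\big(\delta\|H(z)\|+\delta^3\big).$$

For small $\delta$, this is (5).

*Condition 3.* Take $h\in\mathcal K(z^*)$ and $\zeta$ as in Lemma 4. In a factor where the two coranks agree, (7) gives $\zeta=0$, so $h_x=h_s=0$ there.

Consider a factor in which $u^*\succ0$. We work within this factor, drop the stars, and show that $h_x\circ h_s=0$.

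Since $\langle w,c_x\rangle=\langle s,x\circ c_x\rangle=0$, both $w$ and $x$ lie in $V(c_x,0)$. Decompose $s=s_1+s_{1/2}+s_0$ with respect to $c_x$. The $V(c_x,\frac12)$-component of the equation $x\circ s=w$ reads $x\circ s_{1/2}=0$. By (J1), $L_x$ is injective on that space, so $s_{1/2}=0$.

The element $s_1$ is also the $V(c_x,1)$-component of $u\succ0$, so it is positive definite in $V(c_x,1)$. Hence $c_s\in V(c_x,0)$. By symmetry, $x$ has no component in $V(c_s,\frac12)$.

Choose $\theta>0$ with $x\succeq\theta(e-c_x)$ and $s\succeq\theta(e-c_s)$. Bilinearity and Lemma 1 give

$$Q_{x,s}\succeq\theta^2Q_{e-c_x,\,e-c_s}.$$

Apply (J1) to the system $c_x,\ c_s,\ e-c_x-c_s$. It shows that the kernel of the last operator is $V(c_x,1)\oplus V(c_s,1)$. By (7), $\zeta$ lies in this sum. It follows that $h_x=x\circ\zeta\in V(c_s,1)$ and $h_s=s\circ\zeta\in V(c_x,1)$. These subalgebras annihilate each other, so $h_x\circ h_s=0$.

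Return to the whole algebra. By (6),

$$G(z^*+h)=0,\qquad (x^*+h_x)\circ(s^*+h_s)=w .$$

For small $h$, the element $u^*+u(h)$ lies in $K$ and has corank $d$, because it differs from $u^*$ only in factors where $u^*\succ0$. Hence $u(z^*+h)=P_0(v(z^*+h))$, and $z^*+h\in S_d$.

Write a point near $z^*$ as $z=z^*+h+k$, with $h\in\mathcal K(z^*)$ and $k\perp\mathcal K(z^*)$. The operator $H'(z^*)$ is injective on $\mathcal K(z^*)^\perp$, and $H'$ is continuous. Thus $\|k\|=O(\|H(z)-H(z^*+h)\|)=O(\|H(z)\|)$, which proves (5). □

**Remark 1.** The hypotheses of [9, Theorem 5] imply condition 2. Indeed, nonsingularity bounds $\|z-z^*\|$ by a multiple of the Fischer–Burmeister residual. In particular, $z^*$ is isolated, and hence maximal. That residual is $O(r(z))$: its complementarity part is Lipschitz and vanishes at $(x-a/2,\,s-a/2)$, where $a=u-P_0(v)$.

## 3. A Two-Step Newton Method

Fix $p\ge2$ and write $\lambda=\lambda_p$. The local iteration, called a *cycle*, acts on a pair $(z,\hat z)$. The value $G(z)$ is already known, and the Jacobian is evaluated at $\hat z$.

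**Cycle for a given $d$.** Compute

$$A=H_d'(\hat z),\quad f=H_d(z)+A(\hat z-z),\quad \alpha=\|H_d(z)\|+\|\hat z-z\|,\quad\tau=\|f\|+\alpha^2. \tag{8}$$

Factorize $A^TA+\tau I$. With $R=(A^TA+\tau I)^{-1}A^T$, set

$$z^{(1)}=\hat z-Rf,\qquad z^{(i+1)}=z^{(i)}-RH_d(z^{(i)}),\quad i=1,\dots,p. \tag{9}$$

Return $(z^+,\hat z^+)=(z^{(p)},z^{(p+1)})$. The cycle *fails* if $\tau=0$ or if $T_d$ is undefined at a required point.

**Algorithm 1.**

**Initial Step.** Choose $\gamma,l\in(0,1)$, $\varepsilon_0\in(0,1]$ and any $z^0$. Choose $\beta>0$ with $\|\Phi_{\varepsilon_0}(z^0)\|\le\beta\varepsilon_0$. Set $k=0$.

**Step 1.** For $d=0,\dots,\nu$ in turn, perform the following *run*. Set $z_0=\hat z_0=z^k$. For $j=0,1,\dots$, stop the algorithm if $\rho_d(z_j)=0$. Otherwise apply the cycle to $(z_j,\hat z_j)$ to obtain $(z_{j+1},\hat z_{j+1})$. Abandon the run as soon as a cycle fails or violates one of the inequalities

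$$\rho_d(z_{j+1})\le\min\left\{\varepsilon_k^{-1}\rho_d(z_j)^{p+1},\;2^{-\lambda^{j+1}}\right\},\qquad\|z_{j+1}-z_j\|\le\varepsilon_k^{-1}\rho_d(z_j). \tag{10}$$

**Step 2.** If all runs have been abandoned, solve

$$\Phi_{\varepsilon_k}'(z^k)\Delta^k=-\Phi_{\varepsilon_k}(z^k)+\gamma\varepsilon_k\,\partial_\varepsilon\Phi_{\varepsilon_k}(z^k). \tag{11}$$

**Step 3.** Let $t_k$ be the largest $t\in\{1,l,l^2,\dots\}$ such that

$$\|\Phi_{(1-\gamma t)\varepsilon_k}(z^k+t\Delta^k)\|\le\beta(1-\gamma t)\varepsilon_k. \tag{12}$$

**Step 4.** Set $z^{k+1}=z^k+t_k\Delta^k$ and $\varepsilon_{k+1}=(1-\gamma t_k)\varepsilon_k$. Increase $k$ by one and go to Step 1.

We call the $z^k$ *path points*.

**Remark 2.**

1. A cycle uses one evaluation of $G'$, $p$ new values of $G$, one factorization and $p+1$ back-substitutions. For $p=2$, this is one back-substitution more than an iteration of [9].
2. Test (10) recognizes a run that is converging quickly. The substance of the analysis is that some run passes it forever. Until then, each path point carries the extra cost of at most $\nu+1$ abandoned runs.

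**Theorem 3.** *Under Assumption 1, Algorithm 1 is well defined and $\|\Phi_{\varepsilon_k}(z^k)\|\le\beta\varepsilon_k$ for all $k$. The step sizes $t_k$ are bounded away from zero along any subsequence for which $(\varepsilon_k,z^k)$ stays in a compact subset of $\{\varepsilon>0\}$.*

**Proof of Theorem 3.** Equation (11) is solvable by Theorem 1. It gives

$$\Phi_{(1-\gamma t)\varepsilon_k}(z^k+t\Delta^k)=(1-t)\Phi_{\varepsilon_k}(z^k)+o(t).$$

By induction, the norm of the right side is at most $(1-t)\beta\varepsilon_k+o(t)$. Since $\gamma<1$, (12) holds for all small $t$. On the stated compact sets, $\Delta^k$ is bounded and the remainder is uniform, which proves the last assertion. □

## 4. Convergence Properties

### 4.1. Global Convergence

**Theorem 4.** *Let Assumption 1 hold, and suppose that Algorithm 1 generates infinitely many path points.*

1. *Every accumulation point $z^*$ of $\{z^k\}$ is a maximal solution. If one exists, then $\varepsilon_k\to0$.*
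2. *Under Assumption 2, $\{z^k\}$ is bounded if and only if (1) is solvable. In that case, every accumulation point satisfies $\operatorname{corank}u^*\le\operatorname{corank}\bar u$ for all $\bar z\in S$.*

**Proof of Theorem 4.** Let a subsequence converge to $z^*$. If the decreasing sequence $\{\varepsilon_k\}$ had a positive limit, Theorem 3 would reduce it by a fixed factor infinitely often, which is impossible. Thus $\varepsilon_k\to0$. The bound $\|\Phi_{\varepsilon_k}(z^k)\|\le\beta\varepsilon_k$ then gives $r(z^*)=0$.

Now let $\bar z\in S$, and let $z=z^k$ be any path point for which (4) holds. Write

$$\varepsilon=\varepsilon_k,\qquad q=P_\varepsilon(v),\qquad D=\|u-\bar u\| .$$

Both $\|q-(1+\varepsilon)u\|$ and $\|G(z)\|$ are at most $\beta\varepsilon$. Hence, for a constant $C_1$ independent of $k$,

$$\|q-\bar u\|\ge(1+\varepsilon)D-C_1\varepsilon,\qquad\|v-\bar v\|\le D+C_1\varepsilon .$$

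The first inequality implies $\|q-\bar u\|^2\ge(1+\varepsilon)^2D^2-2(1+\varepsilon)C_1\varepsilon D$. Insert these bounds into (3), divide by $\varepsilon$, and use $\varepsilon\le1$. This yields

$$2D^2+\tfrac12\langle\bar u,q^{-1}\rangle\le\nu+6C_1D+C_1^2. \tag{13}$$

Both terms on the left are nonnegative. Therefore $D$ and $\langle\bar u,q^{-1}\rangle$ are bounded by a constant $C_2$ independent of $k$. The element $Q_{q^{-1/2}}\bar u\in K$ has trace $\langle\bar u,q^{-1}\rangle\le C_2$, so it is at most $C_2e$. Thus

$$\bar u\preceq C_2\,q. \tag{14}$$

For item 1, take any $\bar z\in S\cap\Omega$, with $\Omega$ as in Lemma 3. Along the subsequence, $q\to u^*$. So (14) gives $\bar u\preceq C_2u^*$, and hence $\operatorname{corank}\bar u\ge\operatorname{corank}u^*$. The reverse inequality holds near $z^*$ by continuity of the eigenvalues. Thus $z^*$ is maximal.

For item 2, Lemma 3 makes (13) and (14) valid for each $\bar z\in S$ and all $k$. If $S\ne\emptyset$, then $u(z^k)$ and $G(z^k)$ are bounded, so $\{z^k\}$ is bounded by Assumption 2. The corank inequality follows from (14) as before. Conversely, a bounded sequence has an accumulation point, which is a solution by item 1. □

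### 4.2. Local Convergence

The next two results do not use monotonicity.

**Lemma 5.** *Let $z^*$ be regular and $d=\operatorname{corank}u^*$. There is a constant $C$ with the following property. If $z$ and $\hat z$ are sufficiently close to $z^*$ and $\alpha>0$, then the cycle does not fail, and*

$$\tau\le C\alpha,\qquad\|z^+-z\|+\|\hat z^+-z\|\le C\alpha,\qquad\alpha^+\le C\|H_d(z^+)\|, \tag{15}$$

$$\alpha^+\le C\alpha^2\tau^{p-1},\qquad\tau^+\le C\alpha^2\tau^p. \tag{16}$$

*Here $\alpha^+$ and $\tau^+$ are the quantities (8) for the pair $(z^+,\hat z^+)$.*

**Proof of Lemma 5.** Write $H=H_d$ and $\delta(\cdot)=\operatorname{dist}(\cdot,S_d)$. Near $z^*$, the derivative $H'$ is Lipschitz, and $\delta$, $\|H\|$ and $\rho_d$ are bounded by constant multiples of one another. Taylor's formula gives $f=H(\hat z)+O(\alpha^2)$. Hence

$$\delta(\hat z)=O(\tau),\qquad\alpha^2\le\tau=O(\alpha). \tag{17}$$

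We first bound $R$, using a known consequence of error bounds (cf. [25]). Let $\bar z\in S_d$ be nearest to $\hat z$. Since $H$ vanishes on $S_d$ near $\bar z$, every tangent direction of $S_d$ at $\bar z$ lies in $\ker H'(\bar z)$. For $h$ orthogonal to this kernel, it follows that

$$\delta(\bar z+th)\ge t\|h\|-o(t)\qquad(t\downarrow0).$$

By (5), $\|H'(\bar z)h\|\ge\|h\|/\kappa$. So each singular value of $H'(\bar z)$ is either zero or at least $1/\kappa$.

Because $A=H'(\bar z)+O(\tau)$, each singular value $\sigma$ of $A$ is either $O(\tau)$ or at least $1/(2\kappa)$. Consequently,

$$\|R\|=\max_\sigma\frac{\sigma}{\sigma^2+\tau}=O(1),\qquad\|I-AR\|\le1,\qquad(I-AR)A=\tau R^T=O(\tau). \tag{18}$$

Consider a step $z''=z'-R(H(z')+g)$, where $\|z'-\hat z\|$ and $\|g\|$ are $O(\tau)$. By (18),

$$\|z''-z'\|=O(\delta(z')+\|g\|)=O(\tau). \tag{19}$$

If $\bar z'\in S_d$ is nearest to $z'$, then $H(z')=A(z'-\bar z')+O(\tau\delta(z'))$. Using (18) again, we get

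$$H(z'')=(I-AR)H(z')-ARg+O(\tau\|z''-z'\|)=O\big(\tau\delta(z')+\|g\|\big). \tag{20}$$

The first step in (9) has $z'=\hat z$ and $g=O(\alpha^2)$. The remaining steps have $g=0$. By (19), all the points stay within $O(\tau)$ of $\hat z$, and hence in the domain of $H$. By (17) and (20),

$$\delta(z^{(i)})=O(\alpha^2\tau^{i-1}),\qquad i=1,\dots,p+1 .$$

Moreover, $\|\hat z^+-z^+\|=O(\|H(z^+)\|)$. This proves (15) and the first part of (16). Finally, since $p\ge2$,

$$\tau^+\le\|H(\hat z^+)\|+O\big((\alpha^+)^2\big)=O\big(\alpha^2\tau^p+\alpha^4\tau^{2p-2}\big)=O(\alpha^2\tau^p).\qquad\square$$

**Theorem 5.** *Let $z^*$ be regular and $d=\operatorname{corank}u^*$. There are a neighborhood of $z^*$ and a constant $C_*$ with the following property. Start from any $z_0=\hat z_0$ in this neighborhood. Then, as long as $\rho_d(z_j)>0$, no cycle fails and*

$$\rho_d(z_{j+1})\le\min\left\{C_*\rho_d(z_j)^{p+1},\;2^{-\lambda^{j+1}}\right\},\qquad\|z_{j+1}-z_j\|\le C_*\rho_d(z_j). \tag{21}$$

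**Proof of Theorem 5.** Let $\alpha_j$ and $\tau_j$ be the quantities (8) for the $j$th pair. Lemma 5 gives $\alpha_{j+1}=O(\alpha_j^{p+1})$. If $z_0$ is close enough to $z^*$, induction shows that $\alpha_{j+1}\le\alpha_j/2$ and that all pairs stay within $O(\alpha_0)$ of $z_0$. Thus the lemma applies at every step.

By (15), $\alpha_j$ and $\rho_d(z_j)$ are bounded by constant multiples of each other. This proves the two bounds involving $C_*$.

For the remaining bound, take $C\ge1$ in Lemma 5, and put $a_j=C\alpha_j$ and $b_j=C\tau_j$. Then (16) gives

$$a_{j+1}\le a_j^2b_j^{p-1},\qquad b_{j+1}\le a_j^2b_j^p .$$

Let $\omega=(\lambda-2)/(p-1)>0$. Since $\lambda^2-(p+2)\lambda+2=0$, we have

$$2+(p-1)\omega=\lambda,\qquad2+p\omega=\lambda\omega .$$

Fix $\theta\in(0,1)$. For $z_0$ close enough to $z^*$, we have $a_0\le\theta$ and $b_0\le\theta^\omega$. Induction then gives

$$a_j\le\theta^{\lambda^j},\qquad b_j\le\theta^{\omega\lambda^j}.$$

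Since $\rho_d(z_j)=O(a_j)$, a sufficiently small $\theta$ yields $\rho_d(z_j)\le2^{-\lambda^j}$ for all $j$. □

We can now state the main result.

**Theorem 6.** *Let Assumption 1 hold, let $w\in K$ be arbitrary, and let $p\ge2$. Unless Algorithm 1 stops at an exact solution, exactly one of the following occurs.*

**(A)** *After finitely many path points, one run continues forever. Its iterates converge to a solution $z^*$, and*

$$\|z_{j+1}-z^*\|=O\big(\|z_j-z^*\|^{p+1}\big),\qquad\|z_j-z^*\|=O\big(2^{-\lambda_p^{\,j}}\big). \tag{22}$$

**(B)** *There are infinitely many path points, and each of their accumulation points is a maximal solution that is not regular.*

*In particular, for $p=2$, alternative (A) gives Q-order at least $3$ and R-order at least $2+\sqrt2$, with one Jacobian, one factorization and two values of $G$ per iteration.*

**Proof of Theorem 6.** Suppose that a run started at $z^k$ is never abandoned, and write $\varrho_j=\rho_d(z_j)$. By (10), the steps are summable and $\varrho_j\to0$. Hence $z_j$ converges to a point $z^*\in S_d$.

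For large $j$, (10) also gives $\varrho_{j+1}\le\varrho_j/2$. Therefore

$$\|z_j-z^*\|\le\varepsilon_k^{-1}\sum_{i\ge j}\varrho_i\le2\varepsilon_k^{-1}\varrho_j .$$

Conversely, $\varrho_j=O(\|z_j-z^*\|)$ because $\rho_d$ is locally Lipschitz. Together with (10), these bounds prove (22).

Otherwise, every run is abandoned and there are infinitely many path points. By Theorem 4, any accumulation point $z^*$ is a maximal solution, and $\varepsilon_k\to0$ if one exists.

Suppose that $z^*$ is regular. Choose $k$ such that $z^k$ lies in the neighborhood of Theorem 5 and $\varepsilon_k^{-1}\ge C_*$. For the run with $d=\operatorname{corank}u^*$, (21) implies (10) at every step. This run is never abandoned, which is a contradiction. □

**Corollary 1.** *Let Assumption 1 hold and let (1) be solvable. Suppose that one of the following conditions holds.*

1. *Assumption 2 holds, $G'$ is locally Lipschitz, and each maximal solution satisfies the local error bound or has $\operatorname{corank}(x+s)=\operatorname{corank}w$.*
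2. *$G$ is affine, and $w$ has at most one zero eigenvalue in each simple factor of $V$.*
3. *$G$ is affine, and some solution has $x+s\succ0$.*

*Then, from every starting point, Algorithm 1 either stops at a solution or converges to one with the rates (22).*

**Proof of Corollary 1.** Assumption 2 holds in each case. If (B) occurred, Theorem 4 would provide an accumulation point $z^*$, which would be maximal and not regular.

In case 1, this contradicts Theorem 2 directly. In case 2, the corank of $u^*$ in each factor is at most that of $w$, which is at most one. So condition 3 of Theorem 2 holds, again a contradiction. In case 3, Theorem 4 gives $u^*\succ0$, and the same condition holds. □

Case 2 covers every solvable linear WCP on $R^n_+$ that satisfies Assumption 1. It also covers products of half-lines and second-order cones in which each second-order block has a nonzero weight.

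**Remark 3.** The extra back-substitution can be avoided at the price of a lower R-order. Omit the last step of (9), return $\hat z^+=z^+$, and replace $\lambda$ by $p+1$ in (10). The proof of Lemma 5 gives $\alpha^+=O(\alpha^{p+1})$, so Theorems 5 and 6 and Corollary 1 hold with $p+1$ in place of $\lambda_p$. For $p=2$, this variant is cubic under our weaker hypotheses. It uses the same numbers of Jacobians, factorizations, function values and back-substitutions as [9].

## 5. Examples

The following examples mark the scope of the hypotheses. They are verified analytically, and no numerical experiments are reported.

**Example 1** (no error bound). Let $V=R^2$, $w=(1,0)$ and

$$G(x,s)=\big(s_1-x_1,\ s_2-\varphi(x_2)\big),\qquad\varphi(t)=\operatorname{sign}(t)\,e^{-1/t^2},\quad\varphi(0)=0 .$$

The function $\varphi$ is smooth and increasing, so Assumptions 1 and 2 hold. The only solution is $x^*=s^*=(1,0)$.

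At $x=(1,t)$ and $s=(1,\varphi(t))$ with small $t>0$, the distance to the solution is at least $t$, whereas $r=2\varphi(t)$. Thus no bound of the form $\operatorname{dist}(z,S)=O(r(z)^\theta)$ holds for any $\theta>0$. Nevertheless, $\operatorname{corank}u^*=\operatorname{corank}w=1$, so Corollary 1 applies from every starting point.

**Example 2** (degenerate, nonisolated and noncommuting solutions). Let $V$ be the product of the real symmetric $3\times3$ matrices and $R$. Write $x=(X,x_4)$ and $s=(Y,s_4)$, and put

$$X^\circ=\begin{pmatrix}1&0&0\\0&2&0\\0&0&0\end{pmatrix},\quad Y^\circ=\begin{pmatrix}1&2/3&0\\2/3&1/2&0\\0&0&0\end{pmatrix},\quad W=X^\circ\circ Y^\circ=\begin{pmatrix}1&1&0\\1&1&0\\0&0&0\end{pmatrix}.$$

Take $w=(W,0)$ and $G=(Y-X-Y^\circ+X^\circ,\ s_4)$. Assumptions 1 and 2 hold. The solutions are $X=X^\circ$, $Y=Y^\circ$, $s_4=0$, $x_4\ge0$. None is isolated or strictly complementary, and $X^\circ$ and $Y^\circ$ do not commute.

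In the matrix block, $\|v-v^*\|\le r$, and hence $\|u-u^*\|\le2r$ by Lemma 1. In the scalar block, the distance to the solution set is $O(|s_4|+|\min\{x_4,s_4\}|)$. So the local error bound holds, and case 1 of Corollary 1 applies.

**Example 3** (corank two does not guarantee regularity). Let $V$ be the real symmetric $2\times2$ matrices, $w=0$ and

$$G(x,s)=(x_{11}-1,\ s_{12},\ s_{22}-x_{22}).$$

On $\ker G'$ we have $\langle h_x,h_s\rangle=(h_x)_{22}^2$, so Assumption 1 holds. At a solution, $0=\langle x,s\rangle=s_{11}+x_{22}^2$. Hence the only solution is $x^*=\operatorname{diag}(1,0)$, $s^*=0$.

The direction $h_x=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $h_s=0$ satisfies (6). Since the solution is isolated, (5) fails along this direction. Thus affine monotone problems need not have a regular solution once the weight has two zero eigenvalues in one factor.

## 6. Conclusions

For monotone WCPs over symmetric cones, truncating the small eigenvalues of the weighted square root gives a smooth system at degenerate solutions. A regularized smoothing path accumulates only at solutions of locally maximal rank, where the ordinary error bound transfers to this system. If one accumulation point is regular, the two-step method has Q-order at least three and R-order at least $2+\sqrt2$. For affine problems whose weight has corank at most one in each simple factor, solvability is enough.

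When all accumulation points are irregular, we prove only that they are solutions. Neither a rate nor convergence of the whole path is claimed in that case.

## References

1. Potra, F.A. Weighted complementarity problems: a new paradigm for computing equilibria. *SIAM J. Optim.* **2012**, *22*, 1634–1654.
2. Yoshise, A. Interior point trajectories and a homogeneous model for nonlinear complementarity problems over symmetric cones. *SIAM J. Optim.* **2006**, *17*, 1129–1153.
3. Chi, X.; Gowda, M.S.; Tao, J. The weighted horizontal linear complementarity problem on a Euclidean Jordan algebra. *J. Glob. Optim.* **2019**, *73*, 153–169.
4. Zhang, J. A smoothing Newton algorithm for weighted linear complementarity problem. *Optim. Lett.* **2016**, *10*, 499–509.
5. Tang, J.; Zhang, H. A nonmonotone smoothing Newton algorithm for weighted complementarity problem. *J. Optim. Theory Appl.* **2021**, *189*, 679–715.
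6. Tang, J.; Zhou, J. Quadratic convergence analysis of a nonmonotone Levenberg–Marquardt type method for the weighted nonlinear complementarity problem. *Comput. Optim. Appl.* **2021**, *80*, 213–244.
7. Tang, J.; Zhou, J.; Zhang, H. An accelerated smoothing Newton method with cubic convergence for weighted complementarity problems. *J. Optim. Theory Appl.* **2023**, *196*, 641–665.
8. Liu, X.; Liu, Y.; Zhang, J. A two-step Newton algorithm for the weighted complementarity problem with local biquadratic convergence. *Axioms* **2023**, *12*, 897.
9. Liu, X.; Zhang, J. Strong convergence of a two-step modified Newton method for weighted complementarity problems. *Axioms* **2023**, *12*, 742.
10. Facchinei, F.; Fischer, A.; Kanzow, C. On the accurate identification of active constraints. *SIAM J. Optim.* **1998**, *9*, 14–32.
11. Dan, H.; Yamashita, N.; Fukushima, M. A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions. *Math. Oper. Res.* **2002**, *27*, 743–753.
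12. Feng, F.; Ding, C.; Li, X. A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity. *Math. Program.* **2025**.
13. Mohammad-Nezhad, A.; Sampourmahani, P.; Terlaky, T. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080, **2026**.
14. Burke, J.V.; Xu, S. The global linear convergence of a noninterior path-following algorithm for linear complementarity problems. *Math. Oper. Res.* **1998**, *23*, 719–734.
15. Güler, O.; Ye, Y. Convergence behavior of interior-point algorithms. *Math. Program.* **1993**, *60*, 215–228.
16. Shamanskii, V.E. A modification of Newton's method. *Ukr. Math. J.* **1967**, *19*, 118–122.
17. Fan, J. A Shamanskii-like Levenberg–Marquardt method for nonlinear equations. *Comput. Optim. Appl.* **2013**, *56*, 63–80.
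18. King, R.F. Tangent methods for nonlinear equations. *Numer. Math.* **1972**, *18*, 298–304.
19. Werner, W. Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung. *Numer. Math.* **1979**, *32*, 333–342.
20. Faraut, J.; Korányi, A. *Analysis on Symmetric Cones*; Oxford University Press: Oxford, UK, 1994.
21. Gowda, M.S.; Sznajder, R.; Tao, J. Some P-properties for linear transformations on Euclidean Jordan algebras. *Linear Algebra Appl.* **2004**, *393*, 203–232.
22. Baes, M. Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras. *Linear Algebra Appl.* **2007**, *422*, 664–700.
23. Sun, D.; Sun, J. Löwner's operator and spectral functions in Euclidean Jordan algebras. *Math. Oper. Res.* **2008**, *33*, 421–445.
24. Minty, G.J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **1962**, *29*, 341–346.
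25. Behling, R.; Iusem, A. The effect of calmness on the solution set of systems of nonlinear equations. *Math. Program.* **2013**, *137*, 155–165.
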